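# On Ranked Hyperproperties, Strategy Sharing, and the Value of a Coalition

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperATL$^*_S$ was introduced to compare coalitions, for example to state that one reaches a goal sooner than another. Its model-checking problem is non-elementary. We show that this blow-up disappears whenever the comparison *ranks* outcomes, i.e., whenever the body of the formula induces a total preorder on each path variable. For ranked formulas with arbitrarily many quantifiers, model checking is 2EXPTIME-complete, as for ATL$^*$, and takes polynomial time for every fixed formula. This holds on finite perfect-information game structures with pure strategies. It also holds if transitions are stochastic and paths are quantified almost surely or with positive probability, a setting in which the full logic is undecidable. The proof rests on two results about $\omega$-regular total preorders: **(1)** every upward-closed set with finitely many residuals is $\omega$-regular, and **(2)** the ability of a coalition is captured by one pumping sequence, which for a fixed preorder has linear size and is computable in polynomial time. Fixed formulas remain polynomial with one unranked variable per quantifier prefix. With two, some fixed formulas are PSPACE-hard on deterministic structures, and some are undecidable on stochastic ones.

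## 1 Introduction

Alternating-time temporal logic (ATL$^*$) asks whether a coalition can enforce a temporal objective (Alur, Henzinger, and Kupferman 2002). Its model-checking problem is 2EXPTIME-complete, but each fixed formula can be checked in time polynomial in the system. Since systems are usually far larger than specifications, the second bound is the one that makes the logic usable.

Often we also want to know *how well* a coalition does. Beutner and Finkbeiner (2024a) proposed HyperATL$^*_S$ for this purpose. The logic binds the outcomes of several strategic interactions to path variables, compares them, and can require agents to share a strategy. For instance,
$$\langle\!\langle A\rangle\!\rangle\,\pi.\ [\![A']\!]\,\pi'.\ (\neg \mathit{tgt}_{\pi'})\,\mathsf U\,(\neg \mathit{tgt}_{\pi'}\wedge \mathit{tgt}_\pi)$$
says that $A$ can reach a target sooner than $A'$. Their algorithm pays two exponentials per quantifier, and the system is part of the automata to which these exponentials apply. For the full logic, non-elementary complexity is unavoidable (Beutner and Finkbeiner 2023). We ask whether ranking coalitions really has this cost.

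**Rankings.** The body of a formula orders the candidates for each path variable: a trace $u'$ is at least as good as $u$ if replacing $u$ by $u'$ never falsifies the body. We call the variable *ranked* if any two traces are comparable. This decidable condition covers arrival times, stabilization times, priorities among LTL goals, and their lexicographic combinations. It places no restriction on quantifiers or sharing constraints.

**Values.** For arrival times, one can compute the best time of each coalition and compare the numbers. An arbitrary ranking comes with no numbers, need not be continuous, and need not admit optimal strategies. We prove that a value exists nonetheless. For every $\omega$-regular total preorder and every strategic quantifier on a finite structure, there are finite words $x,y,a,w$ such that the quantifier enforces an upward-closed set $U$ exactly when
$$x\,y^m\,a\,w^\omega\in U\quad\text{for all large } m .$$
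For a fixed preorder, these words have linear length and can be found in polynomial time (Theorem 2). The main ingredient is a Myhill–Nerode theorem for upward-closed sets (Theorem 1).

**Model Checking.** Values can be computed for each quantifier separately, so the exponentials no longer stack. A ranked formula $\varphi$ with quantifier prefixes of length at most $k$ can be checked on a structure $\mathcal G$ in time
$$2^{2^{O(|\varphi|)}}\cdot|\mathcal G|^{O(k)}$$
(Theorem 3). Every fixed formula with at most one unranked variable per prefix can still be checked in polynomial time (Theorem 4).

**Strategy Sharing and Chance.** Agents that share a strategy choose the same action, so identical agents in a deterministic system cannot break symmetry. The classical remedy is to toss coins (Lehmann and Rabin 1981). We therefore allow stochastic transitions, with quantifiers that ask for probability one or for positive probability. All upper bounds above hold in this setting, although two unranked variables already make it undecidable (Proposition 2).

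The longer proofs are given in the appendix.

## 2 Related Work

The algorithms for HyperATL$^*$, HyperATL$^*_S$, and the decidable fragment of Hyper Strategy Logic eliminate paths one at a time and determinize in between (Beutner and Finkbeiner 2023, 2024a, 2024b). Probabilistic hyperlogics and their tractable fragments compare probabilities numerically (Gerlach, Löding, and Ábrahám 2025; Gerlach et al. 2026). Our quantifiers are qualitative, but they alternate freely and their outcomes are compared over time.

Bansal, Chaudhuri, and Vardi (2018) use automata to compare the quality of runs. Closest to our value theorem is the work on games with $\omega$-automatic preferences (Bruyère, Grandmont, and Raskin 2025; Bruyère et al. 2026). The latter paper defines the value of a non-stochastic game as the set of plays on which a player can guarantee to improve, and recognizes it by a polynomial-size *alternating* automaton. For arbitrary relations, it shows that the existence of optimal strategies is PSPACE-hard and in 2EXPTIME, with a doubly exponential memory bound. We start from essentially the same set. For a fixed total preorder, we obtain a *deterministic* automaton of linear size, polynomial time, and linear memory, also in stochastic games.

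Binary relations whose sections form a chain are known as Ferrers relations (Riguet 1951). Pumping in automatic orders appears in Khoussainov, Rubin, and Stephan (2005). Exchanging factors of the same algebraic type is an established technique for $\omega$-automatic structures (Kaiser, Rubin, and Bárány 2008; Kuske 2010). Our Lemma 4 is a finite-state relative of impossibility results for ordering infinite utility streams (Zame 2007; Lauwers 2010). For general $\omega$-languages, finitely many residuals do not imply regularity (see Staiger 1983).

## 3 Preliminaries

We fix finite sets $\mathit{AP}$ of propositions and $\mathit{Agts}$ of agents, and write $\overline A=\mathit{Agts}\setminus A$. A *lasso* is an ultimately periodic word. The *residuals* of $X\subseteq\Sigma^\omega$ are the sets $v^{-1}X=\{z\mid vz\in X\}$ for $v\in\Sigma^*$. We identify a tuple of words of equal length with a word over the product alphabet.

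**Definition 1.** A *stochastic concurrent game structure* (CGS) is a tuple $\mathcal G=(S,s_0,\mathbb A,\kappa,L)$. Here $S$ and $\mathbb A$ are finite sets of states and actions, $s_0\in S$, and $L:S\to2^{\mathit{AP}}$. The function $\kappa$, given as a table, maps each state and action vector $\mathit{Agts}\to\mathbb A$ to a rational probability distribution on $S$. The CGS is *deterministic* if each distribution has a single outcome.

A strategy is a function $S^+\to\mathbb A$. A state $s$ and a strategy for each agent induce a probability measure on $S^\omega$. A set of paths is *almost sure* if its complement is contained in a null set, and *positive* if it is not itself contained in a null set. Neither notion requires measurability.

**Automata.** An LTL formula $\psi$ has a nondeterministic Büchi automaton (NBA) with $2^{O(|\psi|)}$ states (Vardi and Wolper 1994). An NBA with $b$ states has an equivalent deterministic parity automaton (DPA) with $2^{O(b\log b)}$ states and $O(b)$ colors (Piterman 2007). Every nonempty $\omega$-regular language contains a lasso.

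**Profiles.** Fix an NBA with $b$ states. The *profile* $[p]$ of a finite word $p$ records, for each pair of states, whether $p$ has a run between them and whether some such run enters an accepting state (Büchi 1962). Profiles form a monoid with at most $\mu=3^{b^2}$ elements. We use two standard facts.

- **(P1)** Replacing factors of an infinite word by factors with the same profiles preserves acceptance. Infinitely many nonempty factors may be replaced by nonempty factors at once. In particular, acceptance of $pq^\omega$ can be computed from $[p]$ and $[q]$.
- **(P2)** For $c=\mu!$, every profile $g$ satisfies $g^{ic}=g^c$ and $g^{ic-1}=g^{c-1}$ for all $i\ge1$.

## 4 Ranked HyperATL$^*_S$

**Syntax.** Path formulas, state formulas, and quantifiers are given by
$$\psi::=p_\pi\mid\psi\wedge\psi\mid\neg\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi\mid\varphi_\pi,\qquad \varphi::=Q\,\pi.\,\varphi\mid\psi,\qquad Q::=\langle\!\langle A\rangle\!\rangle^{\sim}_\xi\mid[\![A]\!]^{\sim}_\xi .$$
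Here $p\in\mathit{AP}$, the mode $\sim$ is ${=}1$ or ${>}0$, and $\xi\subseteq A^2\cup\overline A^2$ is a sharing constraint. Nested state formulas are closed, and the variables of a quantifier prefix are distinct.

**Semantics.** Path formulas are evaluated synchronously on an assignment $\Pi$ of paths to variables. The atom $\varphi_\pi$ holds if $\varphi$ holds in the current state of $\pi$. Let $\mathit{shr}(A,\xi)$ be the set of strategy vectors for $A$ that give equal strategies to agents related by $\xi$. Then $s,\Pi\models\langle\!\langle A\rangle\!\rangle^{=1}_\xi\pi.\,\varphi$ iff there is $f\in\mathit{shr}(A,\xi)$ such that, for all $f'\in\mathit{shr}(\overline A,\xi)$, the set
$$\{\rho\in S^\omega\mid s,\Pi[\pi\mapsto\rho]\models\varphi\}$$
is almost sure from $s$ under $f$ and $f'$. In mode ${>}0$, the set must be positive. For $[\![A]\!]$, the strategies are quantified as $\forall f\,\exists f'$. On deterministic CGSs, both modes give the semantics of Beutner and Finkbeiner (2024a), and we omit the mode.

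Let $\Sigma=2^{\mathit{AP}}$. The *trace* of a path is its sequence of labels. For a quantifier $Q$, let $\mathcal F_s$ be the family of sets $X\subseteq\Sigma^\omega$ that $Q$ *enforces* from $s$, meaning that "$Q\,\pi.$ the trace of $\pi$ is in $X$" holds in $s$. Our algorithms use the game only through the following lemma, proved in Appendix A.

**Lemma 1.** *For every quantifier $Q$ and state $s$:*

*(a) $\mathcal F_s$ is closed under supersets, contains $\Sigma^\omega$, and does not contain $\emptyset$.*

*(b) For each $n$, whether $X\in\mathcal F_s$ depends only on the set $\{(v,t)\in\Sigma^n\times S\mid v^{-1}X\in\mathcal F_t\}$.*

*(c) If $X$ is given by a DPA $\mathcal D$ with $d$ colors, then $X\in\mathcal F_s$ is decidable in time $d^{O(d)}(|\mathcal D||\mathcal G|)^{O(1)}$. If $Q=\langle\!\langle A\rangle\!\rangle^\sim_\xi$ and $X\in\mathcal F_s$, some witnessing strategy vector uses only the state of $\mathcal D$ as memory.*

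**Ranked Formulas.** Consider a closed formula $Q_1\pi_1\dots Q_k\pi_k.\,\psi$. We read the state formulas nested in $\psi$ as fresh propositions and discard propositions that do not occur. The body then defines a relation $R\subseteq(\Sigma^\omega)^k$. We write $R(u;\bar v)$ if $R$ contains the tuple with $u$ in position $i$ and $\bar v$ in the other positions.

**Definition 2.** Let $u\preceq_iu'$ iff $R(u;\bar v)$ implies $R(u';\bar v)$ for all $\bar v$. The variable $\pi_i$ is *ranked* if the preorder $\preceq_i$ is total. A formula is *ranked* if all its variables, including those of nested formulas, are ranked.

**Proposition 1.** *Whether a variable is ranked is decidable in PSPACE. If $\pi_i$ is ranked, the strict order $\prec_i$ has an NBA with $2^{O(|\psi|)}$ states.*

*Proof.* The variable is unranked iff $R(u;\bar v)\wedge\neg R(u';\bar v)\wedge R(u';\bar v')\wedge\neg R(u;\bar v')$ is satisfiable. This is an instance of LTL satisfiability. If the variable is ranked, then $u\prec_iu'$ iff $\exists\bar v.\ \neg R(u;\bar v)\wedge R(u';\bar v)$, which is a projection of an LTL property. ∎

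**Example 1.** A body with a single variable is ranked, so the fragment contains ATL$^*$. More generally, a body is ranked if it depends monotonically on one linearly ordered score per path. Let $T(\pi)\in\mathbb N\cup\{\infty\}$ be the first time at which $\mathit{tgt}$ holds. The templates Optimality I and II of Beutner and Finkbeiner (2024a) state $T(\pi)<T(\pi')$ and $T(\pi)<\infty\wedge T(\pi)\le T(\pi')$, and both are ranked. Their other three templates compare traces position by position and are not.

**Example 2 (Running Example).** Two robots stand at a narrow door. Each can go, wait, or let its own fair coin decide between the two. If exactly one robot goes, the system enters an absorbing state labeled $\mathit{tgt}$. Otherwise, it stays in its unlabeled initial state. With $\xi=\{(1,2)\}$, the ranked formula
$$\langle\!\langle1,2\rangle\!\rangle^{=1}_\emptyset\,\pi.\ [\![1,2]\!]^{>0}_\xi\,\pi'.\ T(\pi)<T(\pi')$$
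says that separate strategies almost surely achieve a time that every shared strategy misses with positive probability.

## 5 The Value of a Coalition

Throughout this section, $\preceq$ is a total preorder on $\Sigma^\omega$ whose strict part $\prec$ is accepted by an NBA with $b$ states. Profiles, $\mu$, and $c$ refer to this NBA, and $[x,x']$ is the profile of a pair of words of equal length. An *up-set* is an upward-closed subset of $\Sigma^\omega$, such as ${\uparrow}u=\{v\mid u\preceq v\}$ or ${\Uparrow}u=\{v\mid u\prec v\}$. By totality, the up-sets form a chain under inclusion.

### 5.1 Rays

**Definition 3.** A *spine* is a pair $(x,y)$ with $|x|=|y|\ge1$ and $[xy,xy]=[x,x]$. The *orbit* of $z\in\Sigma^\omega$ along this spine is the sequence $r_m=xy^mz$, for $m\in\mathbb N$. A *ray* of length $\ell$ is a tuple $(x,y,a,w)$ of words of length $\ell$ in which $(x,y)$ is a spine. We identify it with the orbit of $aw^\omega$.

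Since $[xy^m,xy^m]=[x,x]$, the words $r_m$ and $r_{m+1}$ compare in the same way for all $m$. Every orbit is therefore strictly increasing, strictly decreasing, or constant up to $\preceq$-equivalence. Hence, for an up-set $U$, the truth of $r_m\in U$ is eventually constant. We write $r\in U$ if it is eventually true.

Let $r\sqsubseteq r'$ if every up-set that contains $r$ contains $r'$. This is a total preorder on orbits, and its strict part satisfies
$$r\sqsubset r'\iff r_m\prec r'_{m'}\text{ for all large }m\text{ and }m'.\tag{1}$$
For the direction from right to left, take the upward closure of a tail of $r'$. Orbits that lie in the same up-sets are *equivalent*. *Stretching* a ray by $j\ge1$ gives the ray $(xy^{j-1},y^j,aw^{j-1},w^j)$. It is a subsequence of the original ray and thus equivalent to it.

**Lemma 2.** *For a ray $r$ of length $\ell$, the up-set $U_r=\{u\mid r_m\preceq u\text{ for all large }m\}$ has a DPA with $2^{O(b\log b)}\ell$ states and $O(b)$ colors. It can be built in time polynomial in $\mu$, $|\Sigma|$, and $\ell$.*

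*Proof.* If $r$ is strictly decreasing, then $U_r=\{u\mid\exists m.\ r_m\prec u\}$. Otherwise, $U_r$ is the complement of $\{u\mid\exists m.\ u\prec r_m\}$. Supply $x^\omega,y^\omega,a^\omega,w^\omega$ and a marker at every $\ell$th position as extra input tracks. An NBA with $4b$ states can then guess $r_m$ block by block and compare it with $u$. Determinize it, complement if needed, and generate the extra tracks with a counter modulo $\ell$. ∎

The next lemma is the combinatorial core of the paper. It is proved in Appendix B.

**Lemma 3.** *Along a spine $(x,y)$, the orbits of lassos fall into finitely many equivalence classes. Each of these orbits is equivalent to a ray of length at most $\mu^9|y|$.*

### 5.2 A Myhill–Nerode Theorem for Up-Sets

For an up-set $V$, the *type* of $x\in\Sigma^*$ is the pair $([x,x],x^{-1}V)$. The *index* of $V$ is the number of types. It is finite iff $V$ has finitely many residuals. We make no definability assumption on $V$.

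**Theorem 1.** *Let $V$ be an up-set of finite index $N$. Then $V$ is $\omega$-regular. Moreover:*

*(a) If $V\ne\emptyset$, some ray of length at most $\mu^9N$ lies in exactly the up-sets $U\supseteq V$.*

*(b) If $V\ne\Sigma^\omega$, some ray of length at most $\mu^9N$ lies in exactly the up-sets $U\supsetneq V$.*

*Proof.* Let $D=\Sigma^\omega\setminus V$, and suppose first that $D$ contains a lasso. We construct a ray $r^-\notin V$ such that $r^-\in{\uparrow}u$ for every lasso $u\in D$.

*The spine.* Let $Z_x$ be the set of lassos $z$ with $xz\in D$. If $Z_x\neq\emptyset$, there is a letter $\sigma$ such that
$$\forall z\in Z_x\ \exists z'\in Z_{x\sigma}.\ xz\preceq x\sigma z'.$$
Otherwise, choose a counterexample $z$ for each letter, and take one for which $xz$ is greatest. It is at least as good as the counterexample for its own first letter, which is a contradiction.

The displayed condition depends only on the type of $x$, so we choose $\sigma$ as a function of the type. The type of $x\sigma$ is determined by $\sigma$ and the type of $x$. Starting from the empty word and appending the chosen letters, we thus obtain an ultimately periodic sequence of types and letters, whose preperiod and period sum to at most $N$. Let $\ell\le N$ be the least positive multiple of the period that is at least the preperiod. The generated word is $xy^\omega$ with $|x|=|y|=\ell$, and $xy$ has the type of $x$.

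So $(x,y)$ is a spine, and $Z_{xy^m}=Z_x$ for all $m$. By the choice of the letters, for every lasso $u\in D$ and every $m$ there is $z\in Z_x$ with $u\preceq xy^mz$.

*The ray.* Write a lasso $u\in D$ as $u_0u_1^\omega$ with $|u_0|=|u_1|=j\ell$. Choose $z\in Z_x$ with $u\preceq xy^{j-1}(y^j)^cz$. By (P1) and (P2), the factor $(y^j,u_1)^c$ of this pair of words can be repeated. Hence $u\preceq xy^{j-1}(y^j)^{ic}z$ for all $i\ge1$, and the orbit of $z$ lies in ${\uparrow}u$.

By Lemma 3, some element of $Z_x$ has a $\sqsubseteq$-greatest orbit. This orbit stays in $D$ and lies in ${\uparrow}u$ for *every* lasso $u\in D$. Lemma 3 also gives an equivalent ray $r^-$ of length at most $\mu^9N$.

*Regularity.* Let $D_0=\{u\mid u\preceq r^-_m\text{ for all large }m\}$, or $D_0=\emptyset$ if $D$ has no lasso. Then $D_0\subseteq D$, and $D_0$ contains every lasso of $D$. It is $\omega$-regular by Lemma 2 for the reversed preorder.

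The reversed preorder has the same rays, and $D$ is an up-set of index $N$ for it. So if $V$ contains a lasso, the same construction gives a ray $r^+\in V$ such that $V_0=U_{r^+}\subseteq V$ contains every lasso of $V$. Otherwise, let $V_0=\emptyset$. The complement of $D_0\cup V_0$ is $\omega$-regular and has no lasso, so it is empty. Therefore $D=D_0$ and $V=V_0$.

For (a), $r^+$ lies in every $U\supseteq V$. If $U\subsetneq V$, pick $u\in V\setminus U$. Then $r^+_m\preceq u$ for large $m$, so $r^+\notin U$. For (b), $r^-$ lies in no $U\subseteq V$. If $U\supsetneq V$, then $U$ contains some $u\in D_0$, and $r^-\in{\uparrow}u\subseteq U$. ∎

### 5.3 The Value Theorem

**Theorem 2.** *Let $\mathcal G$ be a stochastic CGS, $s$ a state, and $Q$ a quantifier. There is a ray $r$ of length at most $2\mu^{11}|S|$ such that, for every up-set $U$,*
$$U\in\mathcal F_s\iff r\in U .$$
*Such a ray can be computed in time polynomial in $\mu$, $|\Sigma|$, and $|\mathcal G|$.*

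We call $r$ a *value* of $Q$ in $s$.

*Proof.* Consider the up-set $V=\{u\mid{\Uparrow}u\notin\mathcal F_s\}$. We first bound its index.

Fix a profile $d$ of the form $[x,x]$. By (P1), the total preorder defined by $z\preceq_dz'$ iff $xz\preceq xz'$ depends only on $d$. Let
$$M_d=\{[x,v]\mid [x,x]=d,\ |v|=|x|\}.$$
For $g=[x,v]\in M_d$, the set
$$X_g(z)=\{z'\mid xz\prec vz'\}=v^{-1}\big({\Uparrow}(xz)\big)$$
depends only on $g$ and $z$, and it shrinks as $z$ grows in $\preceq_d$. By Lemma 1(a), the set
$$\Theta_d(z)=\{(g,t)\in M_d\times S\mid X_g(z)\in\mathcal F_t\}$$
shrinks as well. Since $\preceq_d$ is total, the values of $\Theta_d$ form a chain. There are thus at most $\mu|S|+1$ of them.

Let $[x,x]=d$. By Lemma 1(b), whether $xz\in V$ is determined by $x$ and $\Theta_d(z)$. So $x^{-1}V$ is a union of fibers of $\Theta_d$. It is also upward closed for $\preceq_d$, so these residuals form a chain with at most $\mu|S|+2$ members. The index of $V$ is therefore at most $\mu(\mu|S|+2)\le2\mu^2|S|$.

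Now let $U$ be an up-set. If $U\supsetneq V$, then $U\supseteq{\Uparrow}u$ for some $u\notin V$, so $U\in\mathcal F_s$. If $U\subsetneq V$, then $U\subseteq{\Uparrow}u$ for some $u\in V$, so $U\notin\mathcal F_s$. If $V\in\mathcal F_s$, then $V\ne\emptyset$, and Theorem 1(a) gives the ray. If $V\notin\mathcal F_s$, then $V\neq\Sigma^\omega$, and Theorem 1(b) gives it.

Appendix C computes a value by binary search among the exponentially many short rays. ∎

For $Q=\langle\!\langle A\rangle\!\rangle^{=1}_\xi$, call a strategy vector in $\mathit{shr}(A,\xi)$ *optimal* if it is a witness for all up-sets in $\mathcal F_s$ simultaneously.

**Corollary 1.** *Fix an $\omega$-regular total preorder. For quantifiers $\langle\!\langle A\rangle\!\rangle^{=1}_\xi$, the existence of an optimal strategy vector is decidable in polynomial time. If one exists, $O(|S|)$ memory states suffice.*

*Proof.* Compute a value $r$. If $r$ is not strictly increasing, then $U_r$ is the least up-set containing $r$. A witness for $U_r$ is thus optimal, and Lemmas 1(c) and 2 bound its memory. If $r$ is strictly increasing, an optimal vector would enforce every ${\Uparrow}r_m$ almost surely. It would then enforce their countable intersection, which is an up-set not containing $r$. This contradicts Theorem 2. ∎

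## 6 Model Checking of Ranked HyperATL$^*_S$

### 6.1 Model Checking Algorithm

**Theorem 3.** *A ranked formula $\varphi$ whose quantifier prefixes have length at most $k$ can be checked on a stochastic CGS $\mathcal G$ in time $2^{2^{O(|\varphi|)}}\cdot|\mathcal G|^{O(k)}$. Model checking of ranked formulas is 2EXPTIME-complete, and it is in PTIME for each fixed formula.*

*Proof.* We evaluate nested state formulas bottom-up and record the results in fresh propositions. It remains to check $Q_1\pi_1\dots Q_k\pi_k.\,\psi$ in a state $s$, where $\psi$ defines a relation $R$. Using Proposition 1 and Theorem 2, compute a value $r^i=(x_i,y_i,a_i,w_i)$ of each $Q_i$ in $s$ with respect to $\preceq_i$. Stretch these rays to a common length $\ell$, the product of their lengths.

*Eliminating the quantifiers.* Let $R_i\subseteq(\Sigma^\omega)^i$ be the relation defined in $s$ by $Q_{i+1}\pi_{i+1}\dots Q_k\pi_k.\,\psi$. Thus $R_k=R$, and $R_0$ is the truth value we want. By Lemma 1(a) and downward induction, $R_i$ is preserved when its $j$th argument grows in $\preceq_j$. In particular, $\{u\mid R_i(\bar u,u)\}$ is an up-set for $\preceq_i$. By Theorem 2, for each $\bar u$ and all large $m$,
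$$R_{i-1}(\bar u)\iff R_i(\bar u,r^i_m).\tag{2}$$
Hence $R_0\iff R(r^1_{m_1},\dots,r^k_{m_k})$ whenever each $m_i$ is large enough relative to $m_1,\dots,m_{i-1}$.

*Evaluating the body.* Define the following blocks over $\Sigma^k$, where $B_i$ is defined for $0\le i\le k$ and $C_i$ for $1\le i\le k$:
$$C_0=(x_1,\dots,x_k),\qquad B_i=(w_1,\dots,w_i,y_{i+1},\dots,y_k),$$
$$C_i=(w_1,\dots,w_{i-1},a_i,y_{i+1},\dots,y_k).$$
For $m_1<\dots<m_k$, the tuple $(r^1_{m_1},\dots,r^k_{m_k})$ is the lasso
$$W(n_0,\dots,n_{k-1})=C_0B_0^{n_0}\,C_1B_1^{n_1}\cdots C_{k-1}B_{k-1}^{n_{k-1}}\,C_kB_k^\omega,$$
where $n_0=m_1$ and $n_i=m_{i+1}-m_i-1$. Take an NBA for $R$, let $\nu$ be the bound on its number of profiles, and put $e=\nu!$. We may choose all $m_i$ to be positive multiples of $e$. By (P1) and (P2),
$$R_0\iff W(e,e-1,\dots,e-1)\in R .$$
We decide this from the profiles of the blocks, computing powers by repeated squaring.

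*Complexity.* All profile monoids have size $2^{2^{O(|\varphi|)}}$, and $\ell\le2^{2^{O(|\varphi|)}}|S|^k$. Each power takes $O(\nu\log\nu)$ multiplications. This gives the time bound. Hardness is inherited from ATL$^*$ (Alur, Henzinger, and Kupferman 2002). ∎

The proof uses the body only through NBAs for $R$ and its complement. The polynomial bound therefore holds for every fixed ranked $\omega$-regular body. An example is an integer linear inequality between discounted payoffs with discount factor $1/2$, which is the form taken by a comparison of two Shapley values for such payoffs.

### 6.2 Model Checking the Running Example

In Example 2, $\preceq_1$ prefers early arrival and $\preceq_2$ prefers late arrival. With separate strategies, one robot goes and the other waits. The first value is thus constant at $\emptyset\{\mathit{tgt}\}^\omega$.

Every shared strategy exceeds every deadline with positive probability, but tossing coins reaches the target almost surely. No single trace expresses both facts. The second value is the strictly increasing sequence $\emptyset\,\emptyset^m\{\mathit{tgt}\}^\omega$. The body becomes $1<m+1$, which is true for large $m$, so the formula holds.

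### 6.3 Unranked Variables

Some comparisons use several criteria for the same path. For example, one strategy of $A$ may have to match the best time of $A'$ for one target and the best time of $A''$ for another. The two benchmark paths are ranked, but the path of $A$ is not.

**Theorem 4.** *Model checking on stochastic CGSs is decidable for formulas with at most one unranked variable in each quantifier prefix. For every fixed such formula, it is in PTIME.*

The proof is in Appendix D. The bound of one variable cannot be raised.

**Proposition 2.** *There is a body $\psi$ with two variables, a conjunction of two ranked bodies, such that:*

*(a) checking $\langle\!\langle\emptyset\rangle\!\rangle\pi.\,\langle\!\langle1\rangle\!\rangle\pi'.\,\psi$ on deterministic one-agent CGSs is PSPACE-hard;*

*(b) checking $\langle\!\langle1\rangle\!\rangle^{>0}\pi.\,\langle\!\langle1\rangle\!\rangle^{>0}\pi'.\,\psi$ on stochastic one-agent CGSs is undecidable.*

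*Proof.* Let $\psi=\mathsf G(p_\pi\leftrightarrow p_{\pi'})\wedge\mathsf{GF}\,\mathit{acc}_{\pi'}$. The lexicographic order on $p$-sequences is LTL-definable, and $\psi$ is equivalent to the conjunction of the ranked bodies $\pi\le_{\rm lex}\pi'$ and $(\pi'\le_{\rm lex}\pi)\wedge\mathsf{GF}\,\mathit{acc}_{\pi'}$.

Given a complete Büchi automaton over $\{0,1\}$, build a CGS that stores the automaton state and the last letter read. It displays the letter in $p$ and marks accepting states by $\mathit{acc}$.

For (a), the agent chooses letters and transitions. The formula then states universality of the NBA, which is PSPACE-hard (Sistla, Vardi, and Wolper 1987).

For (b), take a probabilistic automaton and let the agent choose only the letters. Suppose $\pi$ spells $u$. Under any strategy, the probability that $\pi'$ spells $u$ and accepts is at most the acceptance probability of $u$. Playing $u$ attains this bound. So the formula holds iff some word is accepted with positive probability. This is undecidable (Baier, Größer, and Bertrand 2012). Coding letters by bit strings of fixed length justifies the binary alphabet. ∎

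## 7 Conclusion

On finite structures with perfect information, every $\omega$-regular ranking gives each strategic quantifier a short, efficiently computable value. As a result, ranked HyperATL$^*_S$ is 2EXPTIME-complete and polynomial for each fixed formula, like ATL$^*$. These bounds survive qualitative stochastic quantification, under which the full logic is undecidable.

Our boundary is sharp in the number of unranked variables, but it does not classify individual bodies. Such a classification remains open, and numerical probability thresholds are not covered. We have not implemented the algorithm or optimized its dependence on the profile monoid.

## A Strategic Quantifiers

*Proof of Lemma 1.* Part (a) is immediate. The quantifier $[\![A]\!]_\xi$ enforces $X$ in one mode iff $\langle\!\langle A\rangle\!\rangle_\xi$ does not enforce the complement of $X$ in the other mode. So it suffices to prove (b) and (c) for $\langle\!\langle A\rangle\!\rangle_\xi$.

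(b) Let $\alpha$ and $\alpha'$ range over the action vectors of $A$ and $\overline A$ that respect $\xi$. In mode ${=}1$,
$$X\in\mathcal F_s\iff\exists\alpha\ \forall\alpha'\ \forall t\in\operatorname{supp}\kappa(s,\alpha\cup\alpha').\ \ L(s)^{-1}X\in\mathcal F_t .$$
In mode ${>}0$, the same holds with $\exists t$ in place of $\forall t$.

To see this, condition on the second state of the path. A set is almost sure iff it is so for every possible second state, and positive iff it is so for some. If the right side holds, $A$ plays $\alpha$ and continues with a witness for $t$ wherever one exists. If it fails, take any $f$ and answer its first move with a refuting $\alpha'$. After each $t$ with $L(s)^{-1}X\notin\mathcal F_t$, continue with a vector that defeats the remainder of $f$. Both constructions respect $\xi$. Induction on $n$ gives (b).

(c) Form a turn-based stochastic parity game on the product of $\mathcal G$ and $\mathcal D$. In each round, one player picks $\alpha$, the other picks $\alpha'$, and chance picks the next state. Both players have optimal pure positional strategies (Chatterjee, Jurdziński, and Henzinger 2004).

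A positional strategy of the first player gives a vector in $\mathit{shr}(A,\xi)$ with memory $\mathcal D$. For a fixed $f$, a positional strategy of the second player gives a vector in $\mathit{shr}(\overline A,\xi)$, because $\alpha$ is then a function of the state history. Hence $X\in\mathcal F_s$ iff the first player wins almost surely or positively, according to the mode.

These two questions reduce in polynomial time to ordinary parity games with $O(d)$ colors (Chatterjee, Jurdziński, and Henzinger 2003). Such games can be solved in time $d^{O(d)}$ times a polynomial (Calude et al. 2017). ∎

## B Orbits Along a Spine

We write the pointwise difference of two words in $\{0,1\}^\omega$ as a word over $\{-,0,+\}$. Two words are *stutter equivalent* if they become equal when every maximal finite block of equal letters is contracted to one letter.

**Lemma 4.** *Let $\le$ be a total preorder on $\{0,1\}^\omega$. Suppose that $e'\le e$ iff $e'-e\in E$, for a set $E$ closed under stutter equivalence. Then $E$ contains a word ending in ${+}^\omega$.*

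*Proof.* Let $d,d'\in E$ have no position where both are $+$ or both are $-$. Position by position, we can choose $e$ such that $e$, $e+d$, and $e-d'$ are all in $\{0,1\}^\omega$. Then $e+d\le e\le e-d'$, so $d+d'\in E$.

By totality, $E$ contains $(0{+}0{-})^\omega$ or its negative $(0{-}0{+})^\omega$. In the first case, it contains the stutter variants
$$0{+}\,(0{-}00{+}{+})^\omega\quad\text{and}\quad00\,(0{+}{+}0{-}0)^\omega .$$
In the second case, it contains
$$00\,(0{-}00{+}{+})^\omega\quad\text{and}\quad0{-}\,(0{+}{+}0{-}0)^\omega .$$
Adding the two words gives $0\sigma(00{+})^\omega\in E$ for some $\sigma\in\{+,-\}$. This word has the stutter variants $0\sigma00(0{+})^\omega$ and $00\sigma0({+}0)^\omega$. Their sum is $0\sigma\sigma0{+}^\omega$. ∎

*Proof of Lemma 3.* Every lasso can be written as $aw^\omega$ with $|a|=|w|=j|y|$ for some $j\geq 1$. Its orbit is equivalent to the ray $(xy^{j-1},y^j,a,w)$. The *signature* of $(a,w)$ is the $3\times3$ matrix of profiles of pairs from the list $(y^j,a,w)$.

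**Claim.** *If $(a,w)$ and $(a',w')$ have the same signature, then the orbits of $aw^\omega$ and $a'w'^\omega$ are equivalent.*

The claim implies the lemma. There are at most $\mu^9$ signatures. If $j>\mu^9$, there are $1\le i<i'\le j$ such that the prefixes of $(a,w)$ of lengths $i|y|$ and $i'|y|$ have the same signature. Deleting the positions between them from both $a$ and $w$ decreases $j$ and preserves the signature.

*Aligning the words.* To prove the claim, let the two pairs have lengths $j|y|$ and $j'|y|$. Replace $(a,w)$ by $(aw^{n-1},w^n)$ with $n=j'c$, and do the same for $(a',w')$ with $n=jc$. The lassos do not change. Each new signature entry has the form $g_1g_2^{n-1}$ for old entries $g_1,g_2$, so the signatures remain equal by (P2). We may thus assume $j=j'$. Put $Y=y^j$ and
$$r_m=xY^maw^\omega,\qquad r'_m=xY^ma'w'^\omega .$$
These are subsequences of the two orbits. Suppose the orbits are not equivalent. By (1) and symmetry, there is $m_0$ such that
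$$r_m\prec r'_{m'}\quad\text{for all }m,m'\ge m_0.\tag{3}$$

*Mixing the periods.* Let $v_0=w^c$ and $v_1=w'^c$. For $e\in\{0,1\}^\omega$, define
$$h(e)=xY^{m_0}a\,v_{e(0)}v_{e(1)}v_{e(2)}\cdots .$$
We show that $h(e)\prec h(e')$ whenever $e$ ends in $0^\omega$ and $e'$ ends in $1^\omega$.

Choose $m>m_0$ so large that, after the first $|xY^m|$ letters, $h(e)$ continues with $w^\omega$ and $h(e')$ continues with $w'^\omega$. When these words are compared with $r_m$ or $r'_m$, all their earlier blocks $a$, $w$, and $w'$ face a block $Y$. By equality of the signatures, exchanging $a$ with $a'$ or $w$ with $w'$ in those positions does not change any profile. By (P1):

- $h(e)$ compares with $r_m$ and $r'_m$ exactly as $r_{m_0}$ does;
- $h(e')$ compares with $r_m$ and $r'_m$ exactly as $r'_{m_0}$ does.

Equality of the signatures also gives $r_{m_0}\preceq r_m$ iff $r'_{m_0}\preceq r'_m$. If both hold, then (3) yields $h(e)\preceq r_m\prec h(e')$. If neither holds, then $r'_m\prec r'_{m_0}$, and (3) yields $h(e)\prec r'_m\prec h(e')$.

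*The contradiction.* Define $e'\le e$ iff $h(e')\preceq h(e)$. This is a total preorder. Since $[v_0,v_0]=[v_1,v_1]$, it depends only on $e'-e$. All four profiles of pairs from $(v_0,v_1)$ are idempotent by (P2), so the dependence is invariant under stutter equivalence. Lemma 4 now gives $e$ ending in $0^\omega$ and $e'$ ending in $1^\omega$ with $h(e')\preceq h(e)$. This contradicts the previous step. ∎

## C Computing Values

We complete the proof of Theorem 2. "Polynomial" means polynomial in $\mu$, $|\Sigma|$, and $|\mathcal G|$. We know that a value $r^*$ of length at most $\Lambda=2\mu^{11}|S|$ exists.

**The Test.** Say that a ray $r$ *passes* if $U_r\in\mathcal F_s$, which is the same as $r^*\in U_r$. By Lemmas 1(c) and 2, this can be tested in polynomial time for rays of length at most $\Lambda$.

By (1), every $r\sqsubset r^*$ passes and every $r\sqsupset r^*$ fails. Equivalent rays give the same result, since $U_r=\{u\mid r\notin{\Uparrow}u\}$. So the passing rays are downward closed. Among the rays of length at most $\Lambda$, the value is equivalent to a greatest passing ray $r^{\rm p}$ or to a least failing ray $r^{\rm f}$.

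If only one of these exists, it is a value. Otherwise, $U_{r^{\rm p}}\setminus U_{r^{\rm f}}$ is nonempty, and we find a lasso $u$ in it in polynomial time from the two DPAs. Then $r^{\rm p}\notin{\Uparrow}u$ and $r^{\rm f}\in{\Uparrow}u$. Testing ${\Uparrow}u\in\mathcal F_s$ tells us which of the two is a value. A DPA for ${\Uparrow}u$ is obtained by fixing the first track of a DPA for $\prec$.

**Comparing Rays.** Let $r=(x,y,a,w)$ and $r'=(x',y',a',w')$ have equal length. For $m<m'$, the pair $(r_m,r'_{m'})$ is
$$(x,x')\,(y,y')^m\,(a,y')\,(w,y')^{m'-m-1}\,(w,a')\,(w,w')^\omega,$$
and the cases $m\ge m'$ are analogous. Every power of a profile occurs at an exponent below $\mu$. The powers that occur infinitely often are exactly those with exponents in $[\mu,2\mu)$. So condition (1) needs to be checked only for $\mu\le\min(m,m')<2\mu$ and $|m-m'|\le\mu$.

Thus $r\sqsubseteq r'$ can be decided in polynomial time from the 64 profiles of pairs of the eight blocks. The spine condition can be decided from them too. A deterministic finite automaton (DFA) of polynomial size tracks these profiles while it reads the eight blocks in parallel.

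**Binary Search.** Fix a length $\ell\le\Lambda$, and view rays of this length as words over $\Sigma^4$. Refine $\sqsubseteq$ to a linear order $\le$ by breaking ties lexicographically. This order also has a polynomial-size DFA, and the passing rays form an initial segment of it.

We maintain the interval $I$ strictly between the greatest ray known to pass and the least ray known to fail. Let $n=|I|>0$, and give each $r\in I$ the weight
$$|\{r'\in I\mid r'\le r\}|\cdot|\{r''\in I\mid r\le r''\}| .$$
The average weight is $(n+1)(n+2)/6\ge n^2/6$.

We find a ray of at least average weight by the method of conditional expectations. For a given prefix, we can count the rays $r\in I$ with that prefix, and the triples $r'\le r\le r''$ in $I$ whose middle element has that prefix. Both counts are obtained by dynamic programming over the $\ell$ positions and a constant number of copies of the DFA. Their quotient is the average weight for that prefix. So we can fix the letters of $r$ one at a time without lowering the average.

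Both factors in the weight of the resulting ray are at least $n/6$. Testing it therefore removes at least a sixth of $I$. After polynomially many tests, $I$ is empty.

We run this search for every $\ell\le\Lambda$ and compare the results pairwise, stretching each pair to a common length of at most $\Lambda^2$. This yields $r^{\rm p}$ and $r^{\rm f}$ in polynomial time. ∎

## D One Unranked Variable

*Proof of Theorem 4.* We use the notation of Theorem 3 and fix the formula. All constructions are effective in the formula. Let $\pi_{h+1}$ be the unranked variable. Compute values for all other quantifiers and stretch them to a common polynomial length $\ell$. Equivalence (2) still holds for every $i\ne h+1$.

**Inner Variables.** By (2), $R_{h+1}$ is obtained from $R$ by substituting the inner rays, each under a quantifier "for all large $m$". Supply these rays as extra tracks of period $\ell$, as in Lemma 2. Then $R_{h+1}$ is defined by a monadic second-order formula that does not depend on $\mathcal G$. It is therefore recognized by a fixed DPA $\mathcal D$ that also reads the extra tracks (Büchi 1962). If $h=0$, one application of Lemma 1(c) finishes the proof.

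**Outer Variables.** Let $h\ge1$, and form the blocks $B_i,C_i$ and the lassos $W(n_0,\dots,n_{h-1})$ from the $h$ outer rays. Let $K$ be $|S|$ times the number of states of $\mathcal D$. We show that $R_h$ has the same truth value on all these lassos with $n_0,\dots,n_{h-1}>K$.

This suffices. By (2), the common truth value is $R_0$. We can then fix the outer tracks of $\mathcal D$ to the polynomial-size lasso $W(K+1,\dots,K+1)$ and apply Lemma 1(c).

For a state $q$ of $\mathcal D$ and $z\in(\Sigma^h)^\omega$, let $X_q(z)$ be the set of $u$ such that $\mathcal D$ accepts $(z,u)$ from $q$, with the extra tracks starting at the beginning of their period. With $\mathcal F_t$ referring to $Q_{h+1}$, and for a set $P$ of states of $\mathcal D$, define
$$\Theta_P(z)=\{(q,t)\in P\times S\mid X_q(z)\in\mathcal F_t\}.$$
For a word $p$ over $\Sigma^h$ whose length is a multiple of $\ell$, let $P\cdot p$ be the set of states reachable from $P$ on $(p,v)$ for some $v$. By Lemma 1(b),
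$$\Theta_P(pz)\text{ is determined by }P,\ p,\text{ and }\Theta_{P\cdot p}(z).\tag{4}$$

Stretching the outer rays by $j$ replaces each $B_i$ by $B_i^j$. After stretching by a constant that depends only on $\mathcal D$, we may therefore assume $P\cdot B_iB_i=P\cdot B_i$ for all $P$ and $i$. Let $q_0$ be the initial state of $\mathcal D$, and put
$$P_i=\{q_0\}\cdot C_0B_0\cdots C_iB_i,\qquad\theta_i(n_i,\dots,n_{h-1})=\Theta_{P_i}\big(B_i^{n_i}C_{i+1}\cdots B_{h-1}^{n_{h-1}}C_hB_h^\omega\big).$$

**Claim.** *For each $i<h$, the function $\theta_i$ is constant on the tuples with $n_i\ge K$ and $n_{i+1},\dots,n_{h-1}>K$.*

We argue by downward induction on $i$, keeping all later exponents above $K$. If $i<h-1$, then by (4), $\theta_i$ is determined by $n_i$ and $\theta_{i+1}(n_{i+1}-1,n_{i+2},\dots)$. The latter is constant by induction. So $\theta_i$ is a function $\theta(n_i)$ of its first argument alone, which is trivially also true for $i=h-1$. Since $P_i\cdot B_i=P_i$, (4) shows that $\theta(n+1)$ is a fixed function of $\theta(n)$.

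The sequence $\theta(n)$ is also monotone. Compare the exponents $(n,n_{i+1}+1,n_{i+2},\dots)$ with $(n+1,n_{i+1},n_{i+2},\dots)$, or just $n$ with $n+1$ if $i=h-1$. Let $z$ and $z'$ be the corresponding words. After prefixing both with $C_0B_0\cdots C_iB_i$, they differ only in track $i+1$, where a member of $r^{i+1}$ is replaced by the next one.

The corresponding sections of $R_{h+1}$ are therefore nested, in a direction that depends only on $r^{i+1}$. Taking residuals shows that $X_q(z)$ and $X_q(z')$ are nested in that direction for every $q\in P_i$. By Lemma 1(a), so are $\theta(n)$ and $\theta(n+1)$.

A monotone sequence of subsets of a set with at most $K$ elements has $\theta(n)=\theta(n+1)$ for some $n\le K$. As each term determines the next, the sequence is constant from there on. This proves the claim.

Finally, by (4), the truth of $R_h$ on $W(n_0,\dots,n_{h-1})$ is determined by $\theta_0(n_0-1,n_1,\dots,n_{h-1})$. It is thus the same for all exponents above $K$. ∎
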